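# Adaptation properties of regularization by the mean width of the orbit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Most regularization functions used in Statistics have a large group of symmetries. We ask whether a single procedure can achieve the Gaussian mean width error bounds of all the regularization functions that are invariant under a given compact group $H\subset O(d)$. We study

$$\hat t\in\operatorname*{argmin}_{t\in\mathbb R^d}\Big(\frac1N\sum_{i=1}^N\big(Y_i-\langle X_i,t\rangle\big)^2+\lambda\Psi(t)\Big),$$

where $\Psi(t)$ is the Gaussian mean width of the orbit of $t$. This procedure achieves all these bounds up to a factor $\kappa(H)$, the mean width of the unit ball of $\Psi$. For every $H$, no procedure of any kind achieves a factor of smaller order. The same procedure satisfies a sparsity oracle inequality in which sparsity is measured by the size of the orbit of the target. We compute $\kappa(H)$ for matrices, for tensors, and for every group of signed permutations that contains all sign changes.

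## 1 Introduction

Let $(X,Y)$ be a random pair in $\mathbb R^d\times\mathbb R$ and let $(X_i,Y_i)_{i=1}^N$ be independent copies of it. We want to estimate the minimizer $t^*$ of $t\mapsto\mathbb E(Y-\langle X,t\rangle)^2$. No statistical model is assumed, so the noise $\zeta=Y-\langle X,t^*\rangle$ may depend on $X$.

**Assumption 1.1** *There are $L\ge1$, $q>2$ and $\sigma>0$ such that $\|\zeta\|_{L_q}\le\sigma$ and, for all $t\in\mathbb R^d$ and $u\ge1$,*
$$\mathbb E\langle X,t\rangle^2=\|t\|_2^2,\qquad P\big(|\langle X,t\rangle|>Lu\|t\|_2\big)\le2e^{-u^2}.$$

Given a function $\|\cdot\|$ on $\mathbb R^d$, the **regularized empirical risk minimizer** (RERM) is
$$\hat t\in\operatorname*{argmin}_{t\in\mathbb R^d}\Big(\frac1N\sum_{i=1}^N\big(Y_i-\langle X_i,t\rangle\big)^2+\lambda\|t\|\Big).\tag{1.1}$$
Let $G$ be a standard Gaussian vector, let $\ell^*(T)=\mathbb E\sup_{t\in T}\langle G,t\rangle$, and let $B_{\|\cdot\|}$ be the unit ball of $\|\cdot\|$. According to Lecué and Mendelson (Theorem 4.2 in [7], see also [9]), the choice $\lambda\sim\sigma\ell^*(B_{\|\cdot\|})/\sqrt N$ gives, with large probability,
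$$\|\hat t-t^*\|_2^2\lesssim r_N^2\big(\ell^*(B_{\|\cdot\|})\|t^*\|\big),\qquad\text{where }r_N^2(w)=\max\Big(\frac{\sigma w}{\sqrt N},\frac{w^2}{N}\Big).\tag{1.2}$$
They apply this bound to a long list of regularization functions.

The entries of that list can be compared, because each one enters the rate only through the number $\ell^*(B_{\|\cdot\|})\|t^*\|$. Among the Schatten norms, the trace norm gives the smallest value at every target, up to a constant. Among the $\ell_p$-norms there is no such winner: $\ell_1$ is the best on a coordinate vector, but it loses a factor $\sqrt{\log d}$ to $\ell_2$ on $(1,\dots,1)$. Each of these two families has a group of symmetries, which suggests the following question.

*Given a group of symmetries, can one procedure achieve (1.2) for all the invariant regularization functions at once? If not, how much must it lose?*

We answer this for every compact group. Let $H$ be a closed subgroup of $O(d)$ containing $-\mathrm{Id}$. An **invariant regularization function** is a nonnegative, positively homogeneous function with a bounded unit ball that satisfies $\|ht\|=\|t\|$ for all $h\in H$.

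**Definition 1.1** *The **orbit norm** of $H$ and the **adaptation constant** of $H$ are*
$$\Psi(t)=\ell^*(Ht)=\mathbb E\sup_{h\in H}\langle G,ht\rangle\qquad\text{and}\qquad\kappa=\kappa(H)=\ell^*(B_\Psi).$$

The function $\Psi$ is an invariant norm. We have $\kappa\ge1$, since $B_\Psi$ contains orbits of mean width one. Moreover,
$$\Psi(t)=\inf\ \ell^*(B_{\|\cdot\|})\|t\|,\tag{1.3}$$
where the infimum is over all invariant regularization functions, or equivalently over all invariant norms. Indeed, $Ht\subset\|t\|B_{\|\cdot\|}$ gives one inequality. The norms with unit balls $\operatorname{conv}(Ht)+\varepsilon B_2^d$, $\varepsilon\to0$, give the other.

The group also provides a notion of sparsity. Let $\mathcal N(T,\varepsilon)$ be the least number of closed Euclidean balls of radius $\varepsilon$, centered in $T$, that cover $T$. Let $H_t=\{h\in H:ht=t\}$ and let $\rho_t(h,h')=\min_{g\in H_t}\|h-h'g\|_{op}$ be the distance between cosets of $H_t$. Set
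$$\operatorname{Ent}(t,\varepsilon)=\log\mathcal N(Ht,\varepsilon),\qquad D(t)=\Big(\int_0^2\sqrt{\log\mathcal N(H,\rho_t,u)}\,du\Big)^2,$$
where $\mathcal N(H,\rho_t,u)$ is the covering number for $\rho_t$. When the orbit is finite, $D(t)\le4\log|Ht|$.

**Definition 1.2** *Let $k,\varepsilon\ge0$. A vector $t$ is **$(k,\varepsilon)$-sparse** if $\operatorname{Ent}(t,\varepsilon)\le k$, or if $D(t')\le k$ for some $t'$ with $\|t-t'\|_2\le\varepsilon$.*

For signed permutations, a vector with $s$ nonzero coordinates is $(s\log(2d),0)$-sparse. For two-sided rotations, an $m\times n$ matrix of rank $r$ is $(cr(m+n),0)$-sparse (see Section 6.1).

**Theorem A:** *Grant Assumption 1.1 and let $0<\delta<1$. There are constants $c_0,c_1,c_2>0$, depending only on $L$, $q$ and $\delta$, for which the following holds for every $H$. Let $\hat t$ be the RERM with regularization function $\Psi$ and $\lambda=c_0\sigma\kappa/\sqrt N$.*

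*A) With probability at least $1-\delta$, $\Psi(\hat t)\le3\Psi(t^*)$ and, for every invariant regularization function,*
$$\|\hat t-t^*\|_2^2\le c_1\,r_N^2\big(\kappa\,\ell^*(B_{\|\cdot\|})\|t^*\|\big).$$

*B) If $t^*$ is $(k,\varepsilon)$-sparse, $\varepsilon\le\sigma$ and $\kappa^2k\le c_2N$, then with probability at least $1-\delta$,*
$$\|\hat t-t^*\|_2^2\le c_1\Big(\varepsilon^2+\frac{\sigma^2\kappa^2k}{N}\Big).$$

In both parts, the effect of $\kappa$ is to divide the sample size by $\kappa^2$. Part A) is (1.2) applied to $\Psi$, combined with (1.3). Part B) rests on a property that holds for every compact group: the triangle inequality for $\Psi$ is almost an equality when one of the two vectors has a small orbit.

Part B) also applies to any invariant set $T$ containing $t^*$, convex or not, because $\operatorname{Ent}(t^*,2\varepsilon)\le\log\mathcal N(T,\varepsilon)$. The error is at most of order $\varepsilon$ as soon as $2\varepsilon\le\sigma$ and $\log\mathcal N(T,\varepsilon)\le c_2N\varepsilon^2/(\kappa\sigma)^2$. This is the entropy equation of Yang and Barron [21] at sample size $N/\kappa^2$, and the procedure does not depend on $T$.

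Our second result shows that the loss of $\kappa$ is unavoidable.

**Theorem B:** *There is an absolute constant $c>0$ for which the following holds for every $H$. Let $X$ be a standard Gaussian vector, let $\zeta$ be an independent centered Gaussian variable of variance $\sigma^2>0$, and let $N\ge d$ and $\alpha\ge1$. Assume that some procedure $\tilde t$ satisfies*
$$P\Big(\|\tilde t-t^*\|_2^2\le\frac{\alpha\sigma\Psi(t^*)}{\sqrt N}\Big)\ge\frac34\qquad\text{whenever }\alpha\Psi(t^*)\le\sigma\sqrt N.\tag{1.4}$$
*Then $\alpha\ge c\,\kappa(H)$.*

It follows that no procedure satisfies either part of Theorem A, at all sample sizes, with a factor of smaller order than $\kappa$ (see Remark 4.3). This is not a routine application of Fano's inequality. That inequality detects covering numbers, and in general these determine a mean width only up to a logarithm of the dimension. We prove that for the balls $B_\Psi$ there is no such gap.

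The answer to our question is therefore positive exactly when $\kappa(H)$ is bounded. Our third result computes this constant for coordinate symmetries. Let $\Gamma$ be a group of permutations of $\{1,\dots,d\}$ and let $H_\Gamma$ be generated by $\Gamma$ and all changes of signs. For $J\subset\{1,\dots,d\}$, let $\Gamma J=\{\gamma(J):\gamma\in\Gamma\}$ be the family of its images, and set
$$\omega(J)=|J|+\log|\Gamma J|,\qquad\mathcal J_k=\{J:\omega(J)\le k\}.$$

**Theorem C:** *For every $\Gamma$, up to absolute constants,*
$$\kappa(H_\Gamma)^2\sim1+\max_{k\ge1}\frac{\log|\mathcal J_k|}{k}.$$

The following values are obtained in Sections 5 and 6.

| Symmetries | Order of $\kappa$ |
|---|---|
| Signs and all permutations | $1$ |
| Signs and automorphisms of a regular rooted tree of any depth | $1$ |
| Signs only, or signs and a primitive group not containing the alternating group | $\sqrt{\log(ed)}$ |
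| Two-sided rotations of $m\times n$ matrices | $1$ |
| Left rotations of $m\times n$ matrices | $1+\sqrt{n/m}$ |
| Rotations of each factor of $(\mathbb R^n)^{\otimes p}$, for fixed $p\ge2$ | $n^{(p-2)/2}$ |

For two groups, the upper bounds are essentially known. For all signed permutations, $\Psi$ is a SLOPE norm [4], and the bound $\kappa\lesssim1$ is implicit in the proof of Theorem 1.6 in [14]. The specific analyses of SLOPE in [3, 8] give $s\log(ed/s)$ for $s$-sparse targets, where part B) gives $s\log(2d)$. An estimator that is minimax up to a logarithm over a given symmetric norm ball was recently constructed in [17]. For two-sided rotations, $\Psi$ is equivalent to a multiple of the trace norm, whose rates are classical [15].

General analyses of sparse recovery start from a given regularization function. One then has to check decomposability [15], solve a sparsity equation [8], or bound the width of a tangent cone [5]. Here the function is built from the group, and the corresponding property is proved once for all groups. Negrinho and Martins [16] proposed regularizing by the convex hull of an orbit, with a chosen or learned generator. In harmonic analysis, $\Psi$ appears as the norm of the space of almost surely continuous random Fourier series, studied by Marcus and Pisier [11]. To our knowledge, part B) for general groups and Theorems B and C are new.

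Two limitations should be noted. Part A) compares $\hat t$ with the bounds (1.2) of its competitors, and not with their actual errors. Also, we make no claim about the cost of evaluating $\Psi$.

Section 2 proves the reverse triangle inequality for $\Psi$, and Section 3 recalls the two stochastic estimates that we need. Section 4 gives an entropy formula for $\kappa$ and proves Theorem B. Section 5 contains the proof of Theorem C and its applications, and Section 6 treats matrices and tensors. Theorem A is proved in Section 7.

**Notation.** The Haar probability measure on $H$ is $\nu$, and $B_2^d$ is the Euclidean unit ball. The restriction of $t$ to a set $J$ of coordinates is $t_J$. We write $P_N$ for the empirical mean and $\|v\|_N^2=P_N\langle X,v\rangle^2$. From now on, $c$, $C$ and the constants in $\lesssim$ and $\sim$ are absolute unless stated otherwise, and maxima over $k\ge1$ are over integers. We use Gaussian concentration, Dudley's entropy bound, and Sudakov's inequality $\varepsilon\sqrt{\log\mathcal N(T,\varepsilon)}\lesssim\ell^*(T)$ (cf. [19, 20]).

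## 2 Property $(\mathbf S)$ for vectors with a small orbit

In this section, we show that every sparse vector is close to a point at which $\Psi$ is almost additive.

**Definition 2.1** *A vector $t$ has **property $\mathbf S(k,\varepsilon)$** if, for every $v\in\mathbb R^d$,*
$$\Psi(t+v)\ge\Psi(t)+\Psi(v)-\sqrt k\,\big(\|v\|_2+\varepsilon\big).$$

The idea is that aligning $t$ with $G$ uses only a small part of the group, and the rest remains available to align $v$. We begin with a standard extension of the Gaussian maximal inequality.

**Lemma 2.2** *Let $(\Omega,\mu)$ be a probability space and let $x:\Omega\to aB_2^d$ be measurable. Let $T$ be a set of averages $\mu(S)^{-1}\int_Sx\,d\mu$ over sets $S$ with $\mu(S)\ge e^{-k}$. Then $\ell^*(T)\le a\sqrt{2k}$.*

**Proof.** For $\beta>0$ and $y\in T$, Jensen's inequality gives $e^{\beta\langle G,y\rangle}\le e^k\int e^{\beta\langle G,x\rangle}d\mu$. Taking the supremum over $y$ and then the expectation, we get $e^{\beta\ell^*(T)}\le e^{k+\beta^2a^2/2}$. It remains to optimize in $\beta$. ■

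The next proof compares suprema over the pieces of a covering by concentration, as in Talagrand's proof of the growth condition for Gaussian processes [19]. A preliminary averaging removes the fine structure of the orbit.

**Proposition 2.3** *If $\operatorname{Ent}(t,\varepsilon)\le k$, there is a vector $\bar t$ with property $\mathbf S(64k,\varepsilon)$ such that*
$$\|\bar t-t\|_2\le\varepsilon,\qquad\|\bar t\|_2\le\|t\|_2,\qquad\Psi(\bar t)\le\sqrt{2k}\,\|t\|_2.\tag{2.1}$$

**Proof.** Let $h_1t,\dots,h_Mt$ be an $\varepsilon$-net of $Ht$ with $M\le e^k$, and let $S=\{h\in H:\|ht-t\|_2\le\varepsilon\}$. Then $H=\bigcup_ih_iS$, so $\nu(S)\ge e^{-k}$. Define
$$\bar t=\frac1{\nu(S)}\int_Sgt\,d\nu(g).$$
The first two inequalities in (2.1) are immediate. The third follows from Lemma 2.2, since $h\bar t$ is the average of $g\mapsto gt$ over $hS$.

Let $T=\{h_i(s\bar t-t):i\le M,\ s\in S\}$. The vector $h_i(s\bar t-t)$ is the average of $h_i(gt-t)$ over $g\in sS$, and $\|gt-t\|_2\le2\varepsilon$ for such $g$. Apply Lemma 2.2 on $\{1,\dots,M\}\times H$ to the map $x(i,g)=h_i(gt-t)\mathbf 1_{\{\|gt-t\|_2\le2\varepsilon\}}$. The sets $\{i\}\times sS$ have measure at least $e^{-2k}$, so
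$$\ell^*(-T)=\ell^*(T)\le4\varepsilon\sqrt k.$$

Fix $v$ and set $W_i=\langle G,h_it\rangle$ and $Z_i=\sup_{s\in S}\langle G,h_isv\rangle$. Since $h_is\bar t\in h_it+T$ for $s\in S$,
$$\Psi(\bar t)\le\mathbb E\max_iW_i+4\varepsilon\sqrt k$$
and
$$\Psi(\bar t+v)\ge\mathbb E\max_i(W_i+Z_i)-4\varepsilon\sqrt k\ge\mathbb E\max_iW_i+\mathbb E\min_iZ_i-4\varepsilon\sqrt k.$$
By rotation invariance, the $Z_i$ have a common mean. Each of them is a $\|v\|_2$-Lipschitz function of $G$, and $\mathbb E\max_iZ_i=\Psi(v)$. Gaussian concentration therefore gives
$$\mathbb E\min_iZ_i\ge\Psi(v)-2\sqrt{2k}\,\|v\|_2.$$
The last three displays imply $\mathbf S(64k,\varepsilon)$. ■

For a continuous orbit, $\operatorname{Ent}(t,\varepsilon)$ tends to infinity as $\varepsilon\to0$. The quantity $D(t)$ avoids this, and to use it we need the following lemma. It extends the increment inequality of Schechtman [18] for norms of Gaussian sums.

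**Lemma 2.4** *Let $f:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, and let $U\in O(d)$. For every $\beta\in\mathbb R$,*
$$\mathbb E\exp\big(\beta(f(UG)-f(G))\big)\le\exp\big(2\beta^2\|U-\mathrm{Id}\|_{op}^2\big).$$

**Proof.** If $\|U-\mathrm{Id}\|_{op}=2$, this follows from Gaussian concentration for a centered $2$-Lipschitz function. Otherwise $U=e^R$, where $R$ is skew-symmetric and $\|R\|_{op}\le\frac\pi2\|U-\mathrm{Id}\|_{op}$. After convolution with a narrow Gaussian kernel, we may assume that $f$ is smooth. Then
$$f(UG)-f(G)=\int_0^1\big\langle\nabla f(e^{sR}G),Re^{sR}G\big\rangle\,ds.$$
By Jensen's inequality and rotation invariance, it suffices to prove
$$\mathbb E\exp\big(\beta\langle\nabla f(G),RG\rangle\big)\le\exp\big(\beta^2\|R\|_{op}^2/2\big).\tag{2.2}$$

Let $\Phi(x)=x+\beta R\nabla f(x)$. If $\Phi(x)=\Phi(y)$, skew-symmetry gives $\langle x-y,\nabla f(x)-\nabla f(y)\rangle=0$. For a differentiable convex function this forces $\nabla f(x)=\nabla f(y)$, and hence $x=y$. So $\Phi$ is injective.

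With $Q=(\nabla^2f(x))^{1/2}$, the Jacobian of $\Phi$ at $x$ is $\det(\mathrm{Id}+\beta QRQ)$. It is at least one, because $QRQ$ is skew-symmetric. The change of variables formula now gives
$$1\ge(2\pi)^{-d/2}\int e^{-\|\Phi(x)\|_2^2/2}dx=\mathbb E\exp\Big(\beta\langle\nabla f(G),RG\rangle-\frac{\beta^2}2\|R\nabla f(G)\|_2^2\Big).$$
Since $\|\nabla f\|_2\le1$, this proves (2.2). ■

**Theorem 2.5** *Every $(k,\varepsilon)$-sparse vector is within Euclidean distance $\varepsilon$ of a vector with property $\mathbf S(Ck,\varepsilon)$.*

**Proof.** In view of Proposition 2.3, it is enough to show that every $t$ has property $\mathbf S(CD(t),0)$. Fix $v$, and put $f(x)=\sup_{g\in H_t}\langle x,gv\rangle$ and $Z_h=f(h^{-1}G)$. The function $f$ is convex and $\|v\|_2$-Lipschitz, and $Z_{hg}=Z_h$ for $g\in H_t$. By Lemma 2.4, the process $(Z_h)$ has sub-Gaussian increments with respect to $2\|v\|_2\rho_t$. Dudley's bound gives
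$$\mathbb E\sup_hZ_h-\mathbb E\inf_hZ_h\lesssim\sqrt{D(t)}\,\|v\|_2.$$
On the other hand, $\mathbb E\sup_hZ_h=\Psi(v)$ and
$$\Psi(t+v)=\mathbb E\sup_h\big(\langle G,ht\rangle+Z_h\big)\ge\Psi(t)+\mathbb E\inf_hZ_h.$$
The claim follows. ■

## 3 Properties $(\mathbf Q)$ and $(\mathbf L)$ for a sub-Gaussian design

As in [7], the data enter through a lower bound on the quadratic process and an upper bound on the linear one. For $\theta>0$, consider the two properties
$$\|v\|_2\le\|v\|_N+\theta\Psi(v)\qquad\text{for all }v\in\mathbb R^d,\tag{Q}$$
$$4P_N\big(\zeta\langle X,v\rangle\big)\le\sigma\theta\Psi(v)\qquad\text{for all }v\in\mathbb R^d.\tag{L}$$
They follow from the matrix deviation inequality of [10] and the multiplier inequality of [13] (restated as Theorem 3.2 in [9]). We recall both at a fixed confidence level.

**Theorem 3.1 (cf. [10, 13])** *Grant Assumption 1.1 and let $T\subset\mathbb R^d$ be bounded and centrally symmetric. Each of the following holds with probability at least $1-\delta/3$:*
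$$\sup_{v\in T}\big|\|v\|_N-\|v\|_2\big|\le C(L,\delta)\frac{\ell^*(T)}{\sqrt N},$$
$$\sup_{v\in T}\big|P_N(\zeta\langle X,v\rangle)-\mathbb E\zeta\langle X,v\rangle\big|\le C(L,q,\delta)\,\sigma\frac{\ell^*(T)}{\sqrt N}.$$

By the definition of $t^*$, $\mathbb E\zeta X=0$. Taking $T=B_\Psi$ and using homogeneity, we obtain the following.

**Corollary 3.2** *There is $c_0=c_0(L,q,\delta)$ such that $(\mathbf Q)$ and $(\mathbf L)$ hold for $\theta=c_0\kappa/\sqrt N$ with probability at least $1-2\delta/3$.*

## 4 The price of adaptation

### 4.1 An entropy formula for $\kappa$

In this section, we show that Sudakov's inequality can be reversed for $B_\Psi$. The main tool is Fernique's theorem, which says that Dudley's bound is sharp when a group of isometries acts transitively on the index set.

**Theorem 4.1 (cf. [6, 11] and Chapter 6 in [20])** *For every $H$ and every $v\in\mathbb R^d$,*
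$$\int_0^\infty\sqrt{\operatorname{Ent}(v,\varepsilon)}\,d\varepsilon\lesssim\Psi(v).$$

This concerns a single orbit, whereas $B_\Psi$ is a union of many orbits. For an integer $k\ge1$, let $U_k=B_2^d\cap\sqrt kB_\Psi$.

**Theorem 4.2** *There is an absolute constant $\eta\in(0,1)$ such that, for every $H$,*
$$\kappa(H)^2\sim1+\max_{k\ge1}\frac{\log\mathcal N(U_k,\eta)}{k}.$$

The proof chains along an orbit and then averages over the group, a device related to the decompositions in [11]. We approximate each link by a point from a fixed family of nets. The errors add up to a vector in $\frac12B_\Psi$, which can be absorbed.

**Proof.** Let $\eta=2^{-m}$, where the integer $m\ge1$ is chosen below, and let $a^2$ be the right-hand side. Sudakov's inequality and $\kappa\ge1$ give $a\lesssim\kappa/\eta$. We prove the converse in three steps.

*Step 1: a set of small width.* Let $V_k\subset U_k$ be an $\eta$-net with $\log|V_k|\le a^2k$, and let $K$ be the closed convex hull of $\bigcup_{k\ge1}k^{-1/2}HV_k$. This set is centrally symmetric. For $u\in V_k$, the variable $\sup_h\langle G,hu\rangle$ is $1$-Lipschitz in $G$ and has mean at most $\sqrt k$. Hence, for $x\ge2a$,
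$$P\Big(\sup_{y\in K}\langle G,y\rangle>1+x\Big)\le\sum_{k\ge1}e^{a^2k-x^2k/2}\le2e^{-x^2/4}.$$
Integrating, we get $\ell^*(K)\le4a$.

*Step 2: chaining along an orbit.* Fix $v\in B_\Psi\setminus\{0\}$. For $j\ge1$, let $\varepsilon_j=2^{1-j}\|v\|_2$ and $k_j=\lceil\operatorname{Ent}(v,\varepsilon_j)\rceil$. Since $-\mathrm{Id}\in H$, we have $\operatorname{Ent}(v,\varepsilon_j)\ge\log2$. Theorem 4.1 then gives an absolute constant $C_1$ such that
$$\sum_{j\ge1}\varepsilon_j\sqrt{k_j}\le C_1.\tag{4.1}$$
Choose Borel maps $\pi_j:H\to Hv$, taking at most $e^{k_j}$ values, with $\|hv-\pi_j(h)\|_2\le\varepsilon_j$. Put $\pi_0=0$ and $\Delta_j=\pi_j-\pi_{j-1}$. The map $\Delta_j$ takes at most $e^{2k_j}$ values, all of norm at most $3\varepsilon_j$. Since $\sum_j\Delta_j(h)=hv$ uniformly in $h$,
$$v=\sum_{j\ge1}\int_Hh^{-1}\Delta_j(h)\,d\nu(h).\tag{4.2}$$

Let $x$ be a value of $\Delta_j$. Its orbit lies in $Hv-Hv$, or in $Hv$ if $j=1$. It is therefore covered by $e^{2k_{j+m}}$ balls of radius $2\varepsilon_{j+m}=2\eta\varepsilon_j$. Moving the centers to the orbit, we get $\operatorname{Ent}(x,4\eta\varepsilon_j)\le2k_{j+m}$.

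By (2.1), $x$ is within $4\eta\varepsilon_j$ of $3\varepsilon_jU_{n_j}$, where $n_j=4k_{j+m}$. So it is within $7\eta\varepsilon_j$ of $3\varepsilon_jV_{n_j}$. Choosing one such net point for each value $x$, we can write
$$\Delta_j(h)=3\varepsilon_ju_j(h)+y_j(h),$$
where $u_j(h)\in V_{n_j}$, and where $y_j$ takes its values in a set $R_j\subset7\eta\varepsilon_jB_2^d$ with $|R_j|\le e^{2k_j}$.

*Step 3: averaging.* By the definition of $K$, $\int h^{-1}u_j(h)\,d\nu(h)\in\sqrt{n_j}\,K$. Let $w_j=\int h^{-1}y_j(h)\,d\nu(h)$. For every $g\in H$, the invariance of $\nu$ gives
$$\langle G,gw_j\rangle=\int\langle hg^{-1}G,y_j(h)\rangle\,d\nu(h)\le\int\max_{y\in R_j}\langle hG,y\rangle\,d\nu(h).$$
The right-hand side does not depend on $g$. Therefore
$$\Psi(w_j)\le\ell^*(R_j)\le14\eta\varepsilon_j\sqrt{k_j}.$$
By (4.1), $\sum_j\Psi(w_j)\le14C_1\eta$ and $\sum_j3\varepsilon_j\sqrt{n_j}\le6C_1/\eta$. Since $v$ was arbitrary, (4.2) yields
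$$B_\Psi\subset\frac{6C_1}{\eta}K+14C_1\eta\,B_\Psi.$$
Fix $m$ so that $14C_1\eta\le1/2$. Taking mean widths gives $\kappa\le24C_1a/\eta+\kappa/2$. As $\kappa$ is finite, $\kappa\lesssim a$. ■

### 4.2 Proof of Theorem B

Fix $k\ge1$ and let $V$ be a maximal subset of $U_k$ whose points are at mutual distances larger than $\eta$. Then $\mathcal N(U_k,\eta)\le|V|$. By Theorem 4.2, it suffices to show that $\log|V|\lesssim\alpha^2k$.

If $\alpha^2k>\eta^2N/4$, this follows from the volume bound $\log|V|\le d\log(3/\eta)$ and from $d\le N$.

Otherwise, let $\tau=4\alpha\sigma\eta^{-2}\sqrt{k/N}$. Every $t^*\in\tau V$ satisfies $\Psi(t^*)\le\tau\sqrt k$. Hence
$$\alpha\Psi(t^*)\le\sigma\sqrt N\qquad\text{and}\qquad\frac{\alpha\sigma\Psi(t^*)}{\sqrt N}\le\frac{\eta^2\tau^2}4.$$
The closed balls of radius $\eta\tau/2$ around the points of $\tau V$ are disjoint. By (1.4), $\tilde t$ falls in the correct ball with probability at least $3/4$.

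The Kullback–Leibler divergence of the law of the sample under $t^*$ from its law under $0$ is $N\|t^*\|_2^2/(2\sigma^2)$. Fano's inequality gives
$$\frac34\log|V|\le\log2+\frac{N\tau^2}{2\sigma^2}=\log2+\frac{8\alpha^2k}{\eta^4},$$
which is the required bound. ■

**Remark 4.3** Suppose that a procedure satisfies part A) of Theorem A for $\delta=1/4$, with a number $\alpha\ge1$ in place of $\kappa$. By (1.3), it satisfies (1.4) with a multiple of $\alpha$.

The same is true for part B). Indeed, let $t^*\ne0$ satisfy $b\alpha\Psi(t^*)\le\sigma\sqrt N$, where $b\ge1$, and take $\varepsilon^2=b\alpha\sigma\Psi(t^*)/\sqrt N\le\sigma^2$. By Sudakov's inequality, $t^*$ is $(k,\varepsilon)$-sparse for $k=C\Psi(t^*)^2/\varepsilon^2$. Moreover, $\alpha^2k/N=C\varepsilon^2/(b\sigma)^2$. For $b$ large enough in terms of $c_2$, part B) applies and bounds the squared error by $2c_1\varepsilon^2$. The target $0$ is $(0,0)$-sparse, so it is covered as well.

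## 5 Invariant regularization methods in $\mathbb R^d$

In this section, $H=H_\Gamma$.

### 5.1 Proof of Theorem C

We first show that a vector whose orbit has small entropy is essentially supported on a set of small weight $\omega$.

**Lemma 5.1** *If $\operatorname{Ent}(u,\varepsilon)\le n$, there is a set $J$ with $\omega(J)\le21n$ and $\|u_{J^c}\|_2\le3\varepsilon$.*

**Proof.** Let $\xi$ be uniform on $\{-1,1\}^d$. The vector $(\xi_ju_j)_j$ lies in $Hu$, so it belongs to some fixed ball of radius $\varepsilon$ on an event $\Sigma$ of probability at least $e^{-n}$. Let $b=\mathbb E[\xi\mid\Sigma]$. By Jensen's inequality,
$$\|b\|_2^2\le\log\mathbb E\big[e^{\langle\xi,b\rangle}\mid\Sigma\big]\le n+\|b\|_2^2/2.$$
Hence $I=\{j:|b_j|>1/2\}$ has at most $8n$ elements. Conditionally on $\Sigma$, the total variance of $(\xi_ju_j)_j$ is $\sum_ju_j^2(1-b_j^2)$, and it is at most $\varepsilon^2$. Therefore $\|u_{I^c}\|_2\le2\varepsilon/\sqrt3$.

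As in Proposition 2.3, the set $S=\{h:\|hu-u\|_2\le\varepsilon\}$ has measure at least $e^{-n}$. To each $h\in S$, with underlying permutation $\gamma$, associate the pair $(I\cap\gamma^{-1}(I),\,I\cap\gamma(I))$. There are at most $4^{|I|}$ pairs, so some pair $(J,J')$ occurs on a set of measure at least $e^{-n}4^{-|I|}$.

On that set, $\gamma(J)=J'$. Since $\nu\{h:\gamma(J)=J'\}=1/|\Gamma J|$, we get
$$\omega(J)\le|I|+n+|I|\log4\le21n.$$
Any $h$ in that set moves the coordinates in $I\setminus J$ outside $I$. Thus
$$\|u_{I\setminus J}\|_2\le\|(hu)_{I^c}\|_2\le\|u_{I^c}\|_2+\varepsilon.$$
Together with the bound on $\|u_{I^c}\|_2$, this gives $\|u_{J^c}\|_2\le3\varepsilon$. ■

For the lower bound we use an inequality of Barvinok and Samorodnitsky [2], and recall its proof.

**Lemma 5.2** *Every nonempty family $\mathcal J$ of subsets of $\{1,\dots,d\}$ satisfies*
$$\log|\mathcal J|\le2\,\mathbb E\max_{J\in\mathcal J}\|G_J\|_2^2.$$

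**Proof.** Let $\xi_1,\dots,\xi_d$ be independent logistic variables, that is, $P(\xi_j>x)=1/(1+e^x)$. They are centered and satisfy $\mathbb E\max(x+\xi_j,y)=\log(e^x+e^y)$. Split $\mathcal J$ according to whether $d\in J$. Jensen's inequality, applied conditionally on $\xi_d$, and induction on $d$ give
$$\mathbb E\max_{J\in\mathcal J}\sum_{j\in J}\xi_j\ge\log|\mathcal J|.$$
For $x\ge0$,
$$P(\xi_j>x)\le\tfrac12e^{-x/2}=\tfrac12P(G_1^2+G_2^2>x)\le P(2G_1^2>x).$$
So the variables can be coupled in such a way that $\xi_j\le2G_j^2$ for all $j$. ■

**End of the proof of Theorem C.** Let $u\in U_k$ and $\varepsilon=\eta/12$. Sudakov's inequality gives $\operatorname{Ent}(u,\varepsilon)\lesssim k$. By Lemma 5.1, $u$ is within $\eta/4$ of the unit ball of $\mathbb R^J$ for some $J\in\mathcal J_{Ck}$, where we may take $C$ to be an integer. Covering each of these unit balls at scale $\eta/4$, and then moving the centers to $U_k$, we get
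$$\mathcal N(U_k,\eta)\le|\mathcal J_{Ck}|\,(12/\eta)^{Ck}.$$
The upper bound on $\kappa$ follows from Theorem 4.2.

Conversely, let $u$ be a unit vector supported on a set $J\in\mathcal J_k$. By Gaussian concentration,
$$\Psi(u)\le\mathbb E\max_{J'\in\Gamma J}\|G_{J'}\|_2\le\sqrt{|J|}+\sqrt{2\log|\Gamma J|}\le\sqrt{3k}.$$
Hence $M=\max_{J\in\mathcal J_k}\|G_J\|_2$ satisfies $\mathbb EM\le\kappa\sqrt{3k}$. It is a $1$-Lipschitz function of $G$, so its variance is at most one. Lemma 5.2 gives
$$\log|\mathcal J_k|\le2(3k\kappa^2+1)\le8k\kappa^2,$$
which is the lower bound. ■

### 5.2 Symmetric and hierarchical regularization functions

Call a finite rooted tree **regular** if all the vertices of a given level have the same number of children, this number being at least two except at the last level. Let the coordinates be indexed by the vertices of some levels of the tree, and let $\Gamma$ be the group induced by its automorphisms.

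**Proposition 5.3** *For every regular tree, $\kappa(H_\Gamma)\le C$, whatever the depth and the degrees.*

**Proof.** For $J\neq\emptyset$, let $\hat J$ be the union of the paths from the root to the vertices of $J$. An isomorphism between two rooted subtrees extends to an automorphism of the whole tree. So the orbit of $J$ is determined by the isomorphism type of $\hat J$, with the vertices of $J$ marked.

The tree $\hat J$ has at most $|J|$ leaves, and fewer than $|J|$ vertices with two or more children. Let $l$ be the number of its vertices with exactly one child.

A uniformly random automorphism $\gamma$ can be generated level by level, by matching the children of each vertex $x$ with those of $\gamma(x)$ uniformly and independently. For $\gamma(\hat J)=\hat J$ to hold, each of the $l$ single children must be sent to one prescribed vertex. This has probability at most $2^{-l}$, so $|\Gamma J|\ge2^l$. Consequently, $|\hat J|\le2|J|+l\le2\omega(J)$.

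There are at most $4^{n-1}2^n$ marked rooted trees with $n$ vertices. Thus $\mathcal J_k$ consists of at most $64^k$ orbits, each of size at most $e^k$, and Theorem C applies. ■

The leaves of a tree of depth one give the full symmetric group. The orbit norm is then the SLOPE norm whose weights are the expected order statistics of $(|G_j|)_j$. The leaves of a tree of depth two give a group that preserves all mixed $\ell_p(\ell_{p'})$-norms, including the group Lasso norm with blocks of equal size.

The vertices of the binary tree index wavelet coefficients. The invariant regularization functions then include all the dyadic Besov and Triebel–Lizorkin sequence quasi-norms. One RERM achieves (1.2) for all of them, with no logarithmic loss.

In the binary tree, a vector supported on a rooted subtree $J$ has an orbit of size at most $4^{|J|}$: each vertex of $J$ contributes one sign and one exchange of children. Part B) of Theorem A therefore gives
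$$\|\hat t-t^*\|_2^2\le C(L,q,\delta)\Big(\|t^*_{J^c}\|_2^2+\frac{\sigma^2|J|}N\Big)$$
whenever $\|t^*_{J^c}\|_2\le\sigma$ and $N\ge C(L,q,\delta)|J|$. The sample size $N\sim|J|$ is the one reached by the non-convex algorithms of model-based compressed sensing [1]. Here it is reached by a norm that does not depend on $|J|$.

### 5.3 Small and primitive groups

The sign changes alone give $\Psi(t)\ge\sqrt{2/\pi}\,\|t\|_1$, so $\kappa(H_\Gamma)\lesssim\sqrt{\log(ed)}$ for every $\Gamma$. By (1.2), the Lasso already achieves this factor.

In the other direction, let $n=\lceil1+\log|\Gamma|\rceil$. If $n\le d$, every set of size $n$ belongs to $\mathcal J_{2n}$, and Theorem C gives
$$\kappa(H_\Gamma)^2\gtrsim\log(ed/n).\tag{5.1}$$
In particular, no procedure improves on the order of the Lasso's factor when $\Gamma$ is trivial or consists of the cyclic shifts.

Recall that a transitive group is primitive if it preserves no nontrivial partition. For such groups, $\kappa$ has only two possible orders.

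**Corollary 5.4** *Let $d\ge3$ and let $\Gamma$ be primitive. Then $\kappa(H_\Gamma)\sim1$ if $\Gamma$ contains the alternating group, and $\kappa(H_\Gamma)\sim\sqrt{\log d}$ otherwise.*

**Proof.** The alternating and symmetric groups have the same orbits on subsets, so the first case follows from Theorem C and Proposition 5.3. By a theorem of Maróti [12], every other primitive group has fewer than $50d^{\sqrt d}$ elements. For large $d$ we apply (5.1), and for bounded $d$ we use $\kappa\ge1$. ■

## 6 Invariant regularization methods for matrices and tensors

In this section, $\mathfrak G$ is a standard Gaussian $m\times n$ matrix, $s_j(A)$ are the ordered singular values of $A$, and $\|\cdot\|_{S_p}$ is the Schatten norm. We use the classical estimate $\mathbb E\|\mathfrak G\|_{S_\infty}\sim\sqrt m+\sqrt n$. Since $\|\mathfrak G\|_{S_2}^2\le\|\mathfrak G\|_{S_1}\|\mathfrak G\|_{S_\infty}$, the Cauchy–Schwarz inequality gives $\mathbb E\|\mathfrak G\|_{S_1}\gtrsim m\sqrt n$ when $m\le n$.

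### 6.1 Two-sided rotations

Let $m\le n$ and let $H$ consist of the maps $A\mapsto UAV^\top$, with $U\in O(m)$ and $V\in O(n)$. Von Neumann's trace inequality gives $\Psi(A)=\sum_js_j(A)\,\mathbb Es_j(\mathfrak G)$. Both sequences are non-increasing, so
$$\frac1m\|A\|_{S_1}\,\mathbb E\|\mathfrak G\|_{S_1}\le\Psi(A)\le\|A\|_{S_1}\,\mathbb E\|\mathfrak G\|_{S_\infty}.$$
Thus $\Psi(A)\sim\sqrt n\,\|A\|_{S_1}$ and $\kappa\sim1$.

Next, let $A$ have rank $r$, let $P$ be the projection onto its range, and let $Q=\mathrm{Id}-P$. Suppose that $\|(U-U')P\|_{op}\le u\le1$, and put $R=U'^{-1}U$. Both $RP-P$ and $PR-P$ have norm at most $u$, so $R$ is within $2u$ of $P+QRQ$.

On the range of $Q$, the singular values of $QRQ$ lie in $[1-u,1]$. Replacing this block by the orthogonal factor of its polar decomposition, we obtain $W\in O(m)$ with $WA=A$ and $\|U-U'W\|_{op}\le3u$.

The matrices $UP$ lie in the unit ball of a normed space of dimension $mr$, and the same argument applies on the right. Hence
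$$\log\mathcal N(H,\rho_A,6u)\le r(m+n)\log(3/u),$$
and $D(A)\lesssim r(m+n)$. Part B) of Theorem A recovers the classical rate $\sigma^2r(m+n)/N$.

### 6.2 One-sided rotations and tensors

Let $m$ and $n$ be arbitrary and let $H$ consist of the maps $A\mapsto UA$, with $U\in O(m)$. Let $s\in\mathbb R^m$ list the singular values of $A$, completed by zeros, and let $\mathfrak G_0$ be a standard Gaussian $m\times m$ matrix. Then
$$\Psi(A)=\mathbb E\|\mathfrak GA^\top\|_{S_1}=\mathbb E\|\mathfrak G_0\operatorname{diag}(s)\|_{S_1}.$$
The triangle inequality over the columns bounds this by $\sqrt m\|s\|_1$. It is a convex and symmetric function of $s$, so it is at least $m^{-1}\|s\|_1\mathbb E\|\mathfrak G_0\|_{S_1}$. Therefore
$$\Psi(A)\sim\sqrt m\,\|A\|_{S_1}\qquad\text{and}\qquad\kappa\sim1+\sqrt{n/m}.\tag{6.1}$$

**Proposition 6.1** *Let $p\ge2$ and let $H=\{U_1\otimes\dots\otimes U_p:U_i\in O(n)\}$ act on $(\mathbb R^n)^{\otimes p}$. Then*
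$$c(p)\,n^{(p-2)/2}\le\kappa(H)\le Cn^{(p-2)/2}.$$

**Proof.** Enlarging the group increases $\Psi$ and decreases $\kappa$. The group $H$ contains the left rotations of $n\times n^{p-1}$ matrices, so (6.1) gives the upper bound.

Covering each copy of $O(n)$ in operator norm gives $\operatorname{Ent}(t,\varepsilon)\le pn^2\log(3p/\varepsilon)$ for every unit vector $t$ and $0<\varepsilon\le2$. By Dudley's bound, $\Psi\le C(p)\,n\|\cdot\|_2$. Hence $\kappa\ge\mathbb E\|G\|_2/(C(p)n)$, which is the lower bound. ■

By Theorem B, for tensors of order three or more, no procedure plays the role that trace norm regularization plays for matrices.

## 7 Proof of Theorem A

Let $\theta=c_0\kappa/\sqrt N$ be as in Corollary 3.2, so that $\lambda=\sigma\theta$. For any $t\in\mathbb R^d$ and $v=\hat t-t$, comparing the values of the criterion at $\hat t$ and at $t$ gives
$$\|v\|_N^2-2P_N\big((\zeta+\langle X,t^*-t\rangle)\langle X,v\rangle\big)+\lambda\big(\Psi(t+v)-\Psi(t)\big)\le0.\tag{7.1}$$
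We use (7.1) first at $t^*$, and then at the nearby point provided by Theorem 2.5. Both steps are deterministic.

**Lemma 7.1** *If $(\mathbf Q)$ and $(\mathbf L)$ hold, then $\Psi(\hat t)\le3\Psi(t^*)$ and*
$$\|\hat t-t^*\|_2\le\sqrt{2\sigma\theta\Psi(t^*)}+4\theta\Psi(t^*).$$

**Proof.** Take $t=t^*$ in (7.1). By $(\mathbf L)$ and the triangle inequality,
$$\|v\|_N^2\le\frac\lambda2\Psi(v)+\lambda\big(\Psi(t^*)-\Psi(\hat t)\big)\le\frac\lambda2\big(3\Psi(t^*)-\Psi(\hat t)\big).$$
It follows that $\Psi(\hat t)\le3\Psi(t^*)$, that $\Psi(v)\le4\Psi(t^*)$, and that $\|v\|_N^2\le2\lambda\Psi(t^*)$. We conclude by $(\mathbf Q)$. ■

**Lemma 7.2** *Assume that $(\mathbf Q)$ and $(\mathbf L)$ hold. Let $t$ have property $\mathbf S(k,\varepsilon)$, where $\varepsilon\le\sigma$ and $\theta\sqrt k\le1/4$. If $\|t-t^*\|_2\le\varepsilon$ and $\|t-t^*\|_N\le b\varepsilon$ for some $b\ge1$, then*
$$\|\hat t-t^*\|_2\le28b^2\varepsilon+8\sigma\theta\sqrt k.$$

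**Proof.** Let $v=\hat t-t$ and $x=\|v\|_2+\varepsilon$, so that $\|\hat t-t^*\|_2\le x$. We have
$$2P_N\big(\langle X,t^*-t\rangle\langle X,v\rangle\big)\le\frac12\|v\|_N^2+2b^2\varepsilon^2.$$
Inserting this bound, $(\mathbf L)$ and $\mathbf S(k,\varepsilon)$ in (7.1), we obtain
$$\|v\|_N^2+\sigma\theta\Psi(v)\le4b^2\varepsilon^2+2\sigma\theta\sqrt k\,x.$$
Each term on the left is nonnegative. Therefore
$$\|v\|_N\le2b\varepsilon+\frac x4+2\sigma\theta\sqrt k$$
and, since $\varepsilon\le\sigma$ and $\theta\sqrt k\le1/4$,
$$\theta\Psi(v)\le4b^2\varepsilon+\frac x2.$$
By $(\mathbf Q)$, $x\le7b^2\varepsilon+3x/4+2\sigma\theta\sqrt k$, and the result follows. ■

**End of the proof of Theorem A.** Part A) follows from Corollary 3.2, Lemma 7.1 and (1.3).

For part B), Theorem 2.5 provides a deterministic vector $t$ with property $\mathbf S(Ck,\varepsilon)$ such that $\|t-t^*\|_2\le\varepsilon$. Since $\mathbb E\|t-t^*\|_N^2\le\varepsilon^2$, Markov's inequality gives $\|t-t^*\|_N\le\sqrt{3/\delta}\,\varepsilon$ with probability at least $1-\delta/3$.

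Let $c_2=1/(16Cc_0^2)$. The condition $\kappa^2k\le c_2N$ then implies $\theta\sqrt{Ck}\le1/4$. By Corollary 3.2 and Lemma 7.2, with probability at least $1-\delta$,
$$\|\hat t-t^*\|_2\le\frac{84}{\delta}\,\varepsilon+8c_0\sigma\kappa\sqrt{\frac{Ck}{N}},$$
which proves part B). ■
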